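# Exact minimax optimality of the denoising diffusion probabilistic models in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the denoising diffusion probabilistic model (DDPM) assume that the score has been learned. We remove this assumption for Lipschitz perturbations of an unknown Gaussian law on $\mathbb R^d$, a nonparametric class that contains strongly multimodal distributions. The noise predictors are fitted by ordinary least squares over polynomials, and the discrete-time sampler is run under a general noise schedule without early stopping. For data of relative Fisher information at most $\mathcal I_0$ and a sample size $d^{\omega(1)}\le N\le\exp(d^{o(1)})$, the Kullback–Leibler error of the output is at most $(1+o(1))\,\mathcal I_0\log d/(2\log N)$. We prove that no estimator does better, including the constant. Thus the DDPM learns this class in polynomial time for each fixed accuracy, with the optimal exponent of $d$ in the sample size. The Lipschitz constant may grow almost like $\sqrt{\log N}$, and beyond that order no estimator is consistent. The proof combines the martingale structure of the score with a dimension-free Jackson inequality. Its constant is asymptotically the Gaussian one, even when the Poincaré constant is exponentially large.

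**Key words**: Denoising diffusion probabilistic model, exact minimax risk, Jackson inequality, Fisher information, least squares.

**AMS MSC 2020**: 62G07, 62C20, 60J60, 41A17

## 1 Introduction

A denoising diffusion probabilistic model (DDPM), in the form given by Ho, Jain and Abbeel [14] after Sohl-Dickstein et al. [23], is built in two stages. One first regresses artificial Gaussian noise on noisy copies of the data. The fitted functions then drive a Markov chain from pure noise to a new sample.

Nakano [20] studied the second stage under general noise schedules, for densities
$$p_{data}(x)\propto e^{-\frac12x^\top Qx-U(x)}$$
with $U$ Lipschitz. His bound, like most convergence bounds, contains the error of the first stage as an unknown. Whether the model learns such a density from data, and how efficiently, is left open. The question is not a parametric one, since $U$ is an arbitrary Lipschitz function of all $d$ variables.

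We answer it in high dimension. Suppose that the Fisher information of the data relative to $N(0,Q^{-1})$ is at most $\mathcal I_0$. Let $k_N$ be the largest $k$ with $\binom{d+k}{k}\le N$. In a wide range of sample sizes $N$, the minimax Kullback–Leibler risk is
$$(1+o(1))\frac{\mathcal I_0}{2k_N},$$
and the DDPM trained by ordinary least squares attains it without knowing $Q$, $U$ or $\mathcal I_0$. The constant matters here because it determines an exponent: risk $\varepsilon$ costs $d^{(1+o(1))\mathcal I_0/(2\varepsilon)}$ samples. Losing a factor of two in the risk would square the sample size.

The main obstacle is to approximate the score by polynomials under the law of the noisy data. If $U$ has Lipschitz constant $c$, comparison with the Gaussian law costs a factor $e^{O(c^2)}$, which would enter the exponent of $d$. For the Poincaré inequality this cost is unavoidable. We show that it disappears once the degree is somewhat larger than $c^2$.

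### Related work

*Sampling with a given score.* Bounds for general data appear in [7, 2, 18, 15]. Conforti, Durmus and Gentiloni Silveri [11] and Koike [16] avoid early stopping when the relative Fisher information is finite. The martingale structure of the score is used in [2, 11], and in [20] through a forward-backward SDE, to control time discretization. We use the same structure to control the approximation error of training. Our discretization estimate is of the known type.

*Statistical rates.* In fixed dimension, diffusion models attain minimax rates over smoothness classes up to logarithmic or constant factors [21, 12]. These rates need sample sizes exponential in $d$. Cole and Lu [9] avoid this when the logarithm of the relative density is well approximated by neural networks. Gatmiry, Kelner and Lee [13] and Chen, Kontonis and Shah [8] learn the scores of Gaussian mixtures by piecewise polynomial regression. The idea of deducing low degree from noise stability of the score is due to [13]. The recent paper [25] compares the high-dimensional sample complexities of a law and of its score under bounds on posterior covariances, and Miyatake [19] studies the efficiency of denoising score matching with polynomial families. We know of no earlier result in which a diffusion model attains an exact nonparametric minimax constant in the sense of Pinsker [22].

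*Polynomial methods.* For known $Q$ and fixed $c$, it is not surprising that some estimator needs only polynomially many samples. One can expand the relative density in Hermite polynomials, as Kontonis, Tzamos and Zampetakis [17] do for truncated Gaussians. The direct analysis of that estimator does not give the optimal exponent. The closest earlier work is that of Bizeul and Klartag [3]. They find the order $\log d/\log N$ for regression of Lipschitz functions under the Gaussian law, and under log-concave laws assumed to have the Gaussian rate of polynomial approximation. Our lower bound is in the spirit of their entropy estimate, with a construction that preserves the constant. For Lipschitz perturbations along the heat flow, see [5].

Our Jackson inequality uses exponential conjugation, as in Combes and Thomas [10], and multipliers holomorphic in a strip, as in Cheeger, Gromov and Taylor [6].

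### Contributions

- A nonasymptotic bound for the trained DDPM under a general noise schedule, with no hypothesis on the estimated score.
- A lower bound for all estimators with the same leading constant, and a proof that bounded Fisher information alone does not permit learning in Kullback–Leibler divergence.
- A dimension-free Jackson inequality for Lipschitz perturbations of the Gaussian law, with asymptotically optimal constant.

### Organization of the paper

Section 2 states the results and derives the theorems from six lemmas. The lemmas are proved in Section 3.

## 2 Main results

### 2.1 Notation

Write $\gamma=N(0,I_d)$, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. A *$c$-tilt* is a probability measure proportional to $e^{-u}\gamma$ with $u$ $c$-Lipschitz. The space $\Pi_k$ of polynomials on $\mathbb R^d$ of degree at most $k$ has dimension $D_k=\binom{d+k}{k}$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. We write $D_{KL}$ for the Kullback–Leibler divergence and $D_{TV}(\mu,\nu)=\int|d\mu-d\nu|$. The letter $C$ denotes absolute constants. We freely use Gaussian concentration, hypercontractivity and basic facts on Gaussian Sobolev spaces [4].

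### 2.2 Results

Let $\mathbf x_0\sim\mu_{data}$. We impose the following condition, with $c>0$ and $\kappa\ge1$.

**(H)** $\mu_{data}$ has a density proportional to $e^{-\frac12x^\top Qx-U(x)}$, where $Q$ is symmetric, $\kappa^{-1}I_d\le Q\le\kappa I_d$, and $U$ is Lipschitz with $|Q^{-1/2}\nabla U|\le c$ a.e.

The relative Fisher information is
$$\mathcal I=\mathbb E|Q^{-1/2}\nabla U(\mathbf x_0)|^2\le c^2 .$$

*Remark.* Up to the naming of constants, (H) is condition (H1) of [20] when $\nabla p_{data}$ is a locally integrable function. It holds for posteriors with a centered Gaussian prior and a Lipschitz log-likelihood. It also holds for arbitrary mixtures of the laws $N(a,Q^{-1})$ with $|Q^{1/2}a|\le c$. Densities that jump at the boundary of their support are not covered.

Fix a noise schedule $\alpha_1,\dots,\alpha_n\in(0,1)$, and put
$$\bar\alpha_i=\alpha_1\cdots\alpha_i,\qquad \sigma_i^2=\frac{1-\alpha_i}{\alpha_i},\qquad b=\max_i\sigma_i^2 .$$
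Let $(\mathbf x_0^{l},Z^{l})$, $l=1,\dots,N$, be independent with law $\mu_{data}\otimes\gamma$. We minimize the objective of [14] over polynomial maps:
$$z_i\in\operatorname*{argmin}_{z\in\Pi_k^d}\ \sum_{l=1}^N\big|Z^l-z(\sqrt{\bar\alpha_i}\,\mathbf x_0^l+\sqrt{1-\bar\alpha_i}\,Z^l)\big|^2,\qquad i=1,\dots,n. \tag{1}$$
Any measurable choice of minimizer is allowed. With fresh independent $\xi_0,\dots,\xi_n\sim\gamma$, run the sampler considered in [20]:
$$\mathbf x_n^*=\xi_0,\qquad \mathbf x_{i-1}^*=\frac1{\sqrt{\alpha_i}}\Big(\mathbf x_i^*-\frac{1-\alpha_i}{\sqrt{1-\bar\alpha_i}}z_i(\mathbf x_i^*)\Big)+\sigma_i\xi_i . \tag{2}$$
Let $\mu^*$ be the law of $\mathbf x_0^*$ given the training variables.

*Remark.* Solving (1) takes $O(nND_k(D_k+d))$ arithmetic operations. Almost surely, $D_k$ features $(1+w^\top x)^k$ with independent Gaussian $w$ span $\Pi_k$. So $z_i$ is also a network with one random hidden layer and a trained output layer. No clipping or penalty is used.

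For $k\ge1$ set
$$\vartheta=\Big(\frac{c\log(32k)}{\sqrt k}\Big)^{1/2}.$$
The following inequality is our main analytic tool.

**Lemma 1** (Jackson inequality). *Let $\nu$ be a $c$-tilt and suppose $\vartheta<1$. For every Lipschitz $g:\mathbb R^d\to\mathbb R$,*
$$\inf_{P\in\Pi_k}\int(g-P)^2d\nu\le\frac1{(1-\vartheta)^6\,k}\int|\nabla g|^2d\nu .$$

*Remark.* For $\nu=\gamma$ the best constant is $1/(k+1)$. A threshold on $k$ of order at least $c^2$ is necessary. Take $d=1$, $\nu_\pm=N(\pm c,1)$ and $\nu=(\nu_++\nu_-)/2$, and let $g(x)$ be $x$ clipped to $[-1,1]$. Then $\int|g'|^2d\nu$ and $\int(g\mp1)^2d\nu_\pm$ are at most $Ce^{-(c-1)^2/2}$. Differentiation has norm $\sqrt k$ on $\Pi_k\subset L^2(\nu_+)$, so
$$\|P-1\|_{L^2(\nu_-)}\le e^{2c\sqrt k}\|P-1\|_{L^2(\nu_+)}.$$
For $k\le c^2/100$ and large $c$, this forces $\|g-P\|_{L^2(\nu)}\ge C^{-1}e^{-c^2/5}$. The best constant is then exponentially large in $c^2$.

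**Theorem 1.** *Suppose that (H) holds, $\vartheta<1$ and $\bar\alpha_n\le1/2$. Put $\Lambda=\kappa(\sqrt d+2c)^2$. Then*
$$\mathbb E\big[D_{KL}(\mu_{data}\|\mu^*)\wedge1\big]\le\frac{(1+c\sqrt{\kappa b})^2}{(1-\vartheta)^6}\,\frac{\mathcal I}{2k}+\frac{C^knd\,D_k}{N}+\Lambda\Big(\bar\alpha_n+b\log\frac e{\bar\alpha_n}\Big). \tag{3}$$

The three terms account for approximation, estimation and sampling. The first cannot be improved by any method. Below, an estimator is any map, possibly randomized, from $N$ independent observations to a probability measure $\hat\mu$.

**Theorem 2.** *For every $\theta\in(0,1)$ there is $\delta>0$ with the following property. Suppose*
$$d\ge1/\delta,\qquad 2\le k\le d^{1/8},\qquad 0<\mathcal I_0\le\delta k,\qquad N\le\delta\binom dk .$$
*Then for every estimator there is a $\sqrt{\mathcal I_0}$-tilt $\mu_{data}$ such that, with probability at least $1-\theta$,*
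$$D_{KL}(\mu_{data}\|\hat\mu)\ge(1-\theta)\frac{\mathcal I_0}{2k}\qquad\text{and}\qquad D_{TV}(\mu_{data},\hat\mu)\ge\frac1C\sqrt{\frac{\mathcal I_0}k}.$$

Let $\mathcal M$ be the class of laws satisfying (H) with $\mathcal I\le\mathcal I_0$. The choice $\mathcal I_0=c^2$ gives all laws satisfying (H). Define
$$\mathcal R_N=\inf_{\hat\mu}\sup_{\mu_{data}\in\mathcal M}\mathbb E\big[D_{KL}(\mu_{data}\|\hat\mu)\wedge1\big],\qquad k_N=\max\{k:D_k\le N\}.$$

**Corollary 1.** *Fix $\kappa$ and let $d\to\infty$. Let $N$, $c$ and $\mathcal I_0$ depend on $d$ in such a way that*
$$\frac{\log N}{\log d}\to\infty,\qquad N\le2^{d^{1/10}},\qquad \frac1d\le\mathcal I_0\le c^2,\qquad \frac{c\log k_N}{\sqrt{k_N}}\to0 .$$
*Then*
$$\mathcal R_N=(1+o(1))\frac{\mathcal I_0}{2k_N}.$$
*The DDPM (1)–(2) attains this risk, with a degree depending only on $d$ and $N$, under every noise schedule satisfying*
$$n\le d^{O(1)},\qquad \bar\alpha_n+b\log(e/\bar\alpha_n)\le d^{-3}. \tag{4}$$
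*It also attains the minimax total variation risk up to an absolute factor. That risk has order $\sqrt{\mathcal I_0/k_N}$.*

If $\log N=d^{o(1)}$, then $k_N\sim\log N/\log d$, which gives the formula in the abstract. For large $d$, an example of (4) is $n=d^4$ with $\alpha_i=1-4(\log d)/n$.

The constant $c$ does not appear in the asymptotic risk. One might therefore try to assume only bounded Fisher information, which suffices for sampling [11]. This fails, and the range of $c$ in Corollary 1 is optimal up to powers of $\log d$.

**Theorem 3.** *There is $C$ such that $\mathcal R_N\ge\mathcal I_0/C$ whenever $N\ge2$, $\min(d,c^2)\ge C\log N$ and $1/N\le\mathcal I_0\le1$.*

### 2.3 Proof outline

We state the remaining lemmas and deduce the theorems from them in full. The first collects elementary properties of tilts.

**Lemma 2.** *Let $\nu$ be a $c$-tilt. Then $\|\mathrm{Cov}(\nu)\|\le(1+c)^2$ and $\int|x|^2d\nu\le(\sqrt d+c)^2$. If $c^2\le k$, then*
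$$\|P\|_{L^4(\nu)}\le C^k\|P\|_{L^2(\nu)},\qquad P\in\Pi_k.$$

Assume the hypotheses of Theorem 1. Let $X_t=\mathbf x_0+W_t$, where $W$ is an independent Brownian motion. Let $p_t$ be the density of $X_t$, and $s_t=\nabla\log p_t$. With $\bar\alpha_0=1$, put
$$t_i=\frac{1-\bar\alpha_i}{\bar\alpha_i},\qquad h_i=t_i-t_{i-1}=\sigma_i^2(1+t_{i-1})=(1-\alpha_i)(1+t_i).$$
The input of $z_i$ in (1) has the law of $\sqrt{\bar\alpha_i}X_{t_i}$. In the variables $y_i=\mathbf x_i^*/\sqrt{\bar\alpha_i}$, the sampler becomes
$$y_{i-1}=y_i+h_i\hat s_i(y_i)+\sqrt{h_i}\,\xi_i,\qquad \hat s_i(y)=-t_i^{-1/2}z_i(\sqrt{\bar\alpha_i}\,y). \tag{5}$$

Let $\Sigma_t=Q^{-1}+tI_d$, and let $f_t$ be the density of $X_t$ relative to $N(0,\Sigma_t)$. Then
$$s_t(y)=-\Sigma_t^{-1}y+v_t(y),\qquad v_t=\nabla\log f_t .$$
The linear part lies in $\Pi_k^d$, so only $v_t$ needs approximation. The next lemma is a discrete counterpart of the energy estimate for the backward SDE satisfied by the score.

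**Lemma 3.** *For every $t\ge0$, the law of $\Sigma_t^{-1/2}X_t$ is a $c$-tilt. The maps $v_{t_1},\dots,v_{t_n}$ are Lipschitz, and*
$$\sum_{i=1}^nh_i\,\mathbb E\big|\Sigma_{t_i}^{1/2}\nabla v_{t_i}(X_{t_i})\big|^2\le(1+c\sqrt{\kappa b})^2\,\mathcal I .$$

The score error enters the sampling error with coefficient exactly $1/2$.

**Lemma 4.** *For any polynomial maps $\hat s_i$ in (5),*
$$D_{KL}(\mu_{data}\|\mu^*)\le\frac12\sum_{i=1}^nh_i\|\hat s_i-s_{t_i}\|_{L^2(p_{t_i})}^2+\Lambda\Big(\bar\alpha_n+b\log\frac e{\bar\alpha_n}\Big).$$

Let $\bar s_i$ be the orthogonal projection of $s_{t_i}$ onto $\Pi_k^d$ in $L^2(p_{t_i})$. Put $e_i=t_i\|\hat s_i-\bar s_i\|^2_{L^2(p_{t_i})}$.

**Lemma 5.** *For the estimator (1), $\mathbb E[e_i\wedge1]\le C^kd\,D_k/N$.*

*Proof of Theorem 1.* Step (i). By Lemma 3, we may apply Lemma 1 to each coordinate of $x\mapsto v_{t_i}(\Sigma_{t_i}^{1/2}x)$, under the law of $\Sigma_{t_i}^{-1/2}X_{t_i}$. Since $\nabla v_{t_i}$ is symmetric,
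$$\|\bar s_i-s_{t_i}\|^2_{L^2(p_{t_i})}\le\frac{\mathbb E|\Sigma_{t_i}^{1/2}\nabla v_{t_i}(X_{t_i})|^2}{(1-\vartheta)^6k}.$$
By Lemma 3 again, $\frac12\sum_ih_i\|\bar s_i-s_{t_i}\|^2_{L^2(p_{t_i})}$ is at most the first term in (3).

Step (ii). Orthogonality and $h_i\le t_i$ give
$$h_i\|\hat s_i-s_{t_i}\|^2_{L^2(p_{t_i})}\le h_i\|\bar s_i-s_{t_i}\|^2_{L^2(p_{t_i})}+e_i .$$
Thus Lemma 4 bounds $D_{KL}(\mu_{data}\|\mu^*)\wedge1$ by the first and third terms in (3) plus $\sum_i(e_i\wedge1)$. Take expectations and use Lemma 5. ∎

The lower bound rests on a large family of almost orthogonal tilts.

**Lemma 6.** *For every sufficiently small $\varepsilon>0$ there is $\delta>0$ with the following property. Let $d\ge1/\delta$, $2\le k\le d^{1/8}$ and $0<s\le\sqrt\delta$. Then there are $(1+3\varepsilon)s\sqrt k$-tilts $\mu_a=\rho_a\gamma$, indexed by a finite set $\mathcal A$ with $|\mathcal A|\ge\frac12\exp\big(\frac{\varepsilon^2}2\binom dk\big)$, such that*
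$$D_{KL}(\mu_a\|\gamma)\ge(1-C\varepsilon)\frac{s^2}2,\qquad\|\rho_a-1\|_2^2\le2s^2,$$
*and, for $a\ne a'$,*
$$\int(\rho_a-1)(\rho_{a'}-1)\,d\gamma\le C\varepsilon s^2,\qquad\|\rho_a-\rho_{a'}\|_1\ge s/C .$$

*Proof of Theorem 2.* Step (i). Apply Lemma 6 with $s=\sqrt{\mathcal I_0/k}/(1+3\varepsilon)$. Take $q=\lceil1/\varepsilon\rceil$ distinct members of the family, with average $\bar\mu=\bar\rho\gamma$. Then
$$D_{KL}(\bar\mu\|\gamma)\le\|\bar\rho-1\|_2^2\le C\varepsilon s^2.$$
For every probability measure $\nu$,
$$\frac1q\sum_aD_{KL}(\mu_a\|\nu)=\frac1q\sum_aD_{KL}(\mu_a\|\bar\mu)+D_{KL}(\bar\mu\|\nu).$$
Using this identity for both $\nu$ and $\gamma$, we find that its left side is at least $(1-C_1\varepsilon)s^2/2$, with $C_1$ absolute.

Let $\mathcal L(\nu)$ be the set of $a\in\mathcal A$ for which
$$D_{KL}(\mu_a\|\nu)<(1-C_1\varepsilon)s^2/2\qquad\text{or}\qquad D_{TV}(\mu_a,\nu)<s/(2C),$$
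with $C$ from Lemma 6. At most $q-1$ indices satisfy the first condition, and at most one satisfies the second. Hence $|\mathcal L(\nu)|\le q$.

Step (ii). Draw $a$ uniformly from $\mathcal A$ and the observations from $\mu_a$. If the observations were drawn from $\gamma$ instead, the event $a\in\mathcal L(\hat\mu)$ would have probability at most $q/|\mathcal A|$. The divergence of the first joint law from the second is at most $2Ns^2$. Data processing gives
$$\mathbb P(a\in\mathcal L(\hat\mu))\le\frac{2Ns^2+\log2}{\log(|\mathcal A|/q)}.$$
Choose $\varepsilon$ with $(1-C_1\varepsilon)/(1+3\varepsilon)^2\ge1-\theta$. Then choose $\delta$ so small that the denominator is positive and the right side is at most $\theta$. Some $a$ satisfies the conclusion. ∎

*Proof of Corollary 1.* The assumptions imply $k_N\to\infty$ and $k_N\le d^{1/10}$. For the upper bound take
$$j=\big\lceil k_N/\sqrt{\log d}+\sqrt{k_N}\,\big\rceil,\qquad k=k_N-j\sim k_N.$$
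Then $D_k/N\le(k_N/d)^j\le d^{-9j/10}$. So the second term in (3) decays faster than any power of $d$. The third is $O(d^{-2})=o(\mathcal I_0/k_N)$ by (4). Also $\vartheta\to0$ and $c\sqrt{\kappa b}\to0$.

For the lower bound take $k=k_N+2$. Then
$$\frac N{\binom dk}\le\frac{D_{k-1}}{\binom dk}\le\frac{k(d+k)^{k-1}}{(d-k)^k}\to0,\qquad \frac{\mathcal I_0}k\to0.$$
Thus Theorem 2 eventually applies for every $\theta$, and its laws belong to $\mathcal M$. The total variation claim follows from Theorem 2 and from Pinsker's inequality in the form $D_{TV}\le2\sqrt{D_{KL}\wedge1}$. ∎

*Proof of Theorem 3.* Let $r=\lceil C_1\log N\rceil$, with $C_1$ so large that $4Ne^{-r/16}\le1/(512N)$. By the choice of $C$ we may assume $r\le d$ and $4r\le c^2$. Draw $a_1,\dots,a_{2N}$ independently and uniformly from $\{\pm2\}^r\times\{0\}^{d-r}$. Set
$$\mu_{data}=(1-w)\gamma+\frac w{2N}\sum_{j=1}^{2N}N(a_j,I_d),\qquad w=\frac{\mathcal I_0}{4r}.$$
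This is a $2\sqrt r$-tilt. By convexity of Fisher information, $\mathcal I\le4rw=\mathcal I_0$.

Generate the observations by first drawing their component labels. Let $A_j$ be the set of points whose signs agree with those of $a_j$ in at least $3r/4$ of the first $r$ coordinates. Let $A$ be the union of the $A_j$ over the labels never drawn, of which there are at least $N$. Markov's inequality gives $N(a_j,I_d)(A_j)\ge1/2$, so $\mu_{data}(A)\ge w/4$.

Given the labels, the undrawn centers are independent of $\hat\mu$. For fixed $x$, Hoeffding's inequality gives $\mathbb P(x\in A_j)\le e^{-r/8}$. Hence $\hat\mu(A)\le4Ne^{-r/8}$ with probability at least $1/2$. On that event, the variational formula for relative entropy with test function $\frac r{16}1_A$ yields
$$D_{KL}(\mu_{data}\|\hat\mu)\ge\frac r{16}\mu_{data}(A)-e^{r/16}\hat\mu(A)\ge\frac{\mathcal I_0}{256}-\frac1{512N}\ge\frac{\mathcal I_0}{512}.$$
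Averaging over the centers proves the claim. ∎

## 3 Proofs of the lemmas

*Proof of Lemma 1.* Write $\nu=e^{-u}\gamma$. Polynomials are dense in $W^{1,4}(\gamma)$, and $e^{-u}\in L^2(\gamma)$. By the Cauchy–Schwarz inequality, it suffices to treat a polynomial $g$ of arbitrary degree. Put
$$w=\frac{\vartheta\sqrt k}{\log(32k)},\qquad a=(1-\vartheta)\sqrt k,\qquad\beta=\frac c{2w}=\frac\vartheta2,\qquad S=\{z\in\mathbb C:|\operatorname{Im}z|\le w\}.$$

Step (i). We construct a multiplier that removes all degrees above $k$. Let $\tau(z)=\tanh(\pi z/(4w))$. For $z\in S$ we have $\tau=(1-\zeta)/(1+\zeta)$, where $\zeta=e^{-\pi z/(2w)}$ has nonnegative real part. Hence $|\tau|\le1$ on $S$, and $|1-\tau(z)|\le2e^{-\operatorname{Re}z/w}$ if also $\operatorname{Re}z\ge0$.

The product
$$\Phi(z)=\prod_{j>k}\tau(\sqrt j-z)\,\tau(\sqrt j+z)$$
converges locally uniformly for $|\operatorname{Im}z|<2w$. It is even and holomorphic there, and $|\Phi|\le1$ on $S$. Its value at $\pm\sqrt j$ is zero for $j>k$ and lies in $[0,1]$ for $0\le j\le k$.

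On the rectangle $S_a=S\cap\{|\operatorname{Re}z|\le a\}$,
$$|1-\Phi(z)|\le4\int_k^\infty e^{-(\sqrt x-a)/w}dx=\frac{8w(\sqrt k+w)}{32k}\le\frac w{2\sqrt k}. \tag{6}$$
In particular $\Phi(0)\ge1-\vartheta$.

Set $m(z)=(\Phi(0)-\Phi(z))/z$, which is holomorphic near $S$. By (6), on the boundary of $S_a$ we have $|m|\le w/(\sqrt k\min(w,a))\le1/a$. The maximum principle extends this bound to $S_a$. Outside $S_a$ we have $|z|\ge a$. The properties of $\Phi$ therefore give
$$\sup_S|m|\le\frac2a,\qquad|m(z)|\le\frac2{|z|}\ \text{ on }S,\qquad\sup_{j\ge0}|m(\pm\sqrt j)|\le\frac1a. \tag{7}$$

Step (ii). Let $\nabla^*F=x^\top F-\operatorname{div}F$ be the adjoint of $\nabla$ in $L^2(\gamma)$. On $\mathcal H=L^2(\gamma;\mathbb C\oplus\mathbb C^d)$ consider the self-adjoint operator
$$\mathcal D(f,F)=(\nabla^*F,\nabla f).$$
The operator $\nabla^*\nabla$ multiplies Hermite polynomials of degree $j$ by $j$. So the spectrum of $\mathcal D$ lies in $\{\pm\sqrt j:j\ge0\}$.

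Write $g=\sum_jg_j$ for the finite Hermite decomposition, and let $V=(0,\nabla g)=\mathcal D(g,0)$. The span $\mathcal V$ of the vectors $(g_j,0)$ and $(0,\nabla g_j)$ is finite dimensional, consists of polynomials, and is invariant under $\mathcal D$. Since $\Phi$ is even,
$$m(\mathcal D)V=\Phi(0)\,(g-P,0),\qquad P=\sum_{j\le k}\frac{\Phi(\sqrt j)}{\Phi(0)}\,g_j\in\Pi_k. \tag{8}$$

Let $E$ be multiplication by $e^{-u/2}$. It maps polynomials into $W^{1,2}(\gamma)$, so $E\mathcal V$ lies in the domain of $\mathcal D$. On $\mathcal V$, the product rule gives
$$\mathcal DE=E\mathcal D+BE,\qquad B(f,F)=\tfrac12\big(\nabla u^\top F,\,-f\nabla u\big).$$
The operator $B$ is bounded on $\mathcal H$, with $\|B\|\le c/2$ in every dimension.

Step (iii). For $z\in\partial S$ let $R_z=(z-\mathcal D)^{-1}$, so that $\|R_z\|\le1/w$. The last identity, applied to $R_zV\in\mathcal V$, gives
$$ER_zV-R_zEV=-R_zBER_zV,\qquad\text{and hence}\qquad\|ER_zV\|_{\mathcal H}\le\frac{\|R_zEV\|_{\mathcal H}}{1-\beta}. \tag{9}$$
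By the spectral theorem, for every $Y\in\mathcal H$,
$$\int_{\partial S}\|R_zY\|_{\mathcal H}^2\,|dz|=\frac{2\pi}w\|Y\|_{\mathcal H}^2. \tag{10}$$

By (7), Cauchy's formula $m(\lambda)=\frac1{2\pi\mathrm i}\int_{\partial S}m(z)(z-\lambda)^{-1}dz$ holds for real $\lambda$. Since $m\in L^2(\partial S)$, the integral of the absolute value is bounded uniformly in $\lambda$. So the formula holds weakly with $\mathcal D$ in place of $\lambda$. Also $E$ is bounded on the finite-dimensional space $\mathcal V$. For a unit vector $Y$, we obtain from (7), (9), (10) and the Cauchy–Schwarz inequality that
$$\begin{aligned}\big|\langle Em(\mathcal D)V-m(\mathcal D)EV,Y\rangle\big|&\le\frac1{2\pi}\cdot\frac2a\cdot\frac{c/2}{1-\beta}\int_{\partial S}\|R_zEV\|_{\mathcal H}\|R_{\bar z}Y\|_{\mathcal H}\,|dz|\\&\le\frac{2\beta}{a(1-\beta)}\|EV\|_{\mathcal H}.\end{aligned}$$
Moreover $\|m(\mathcal D)\|\le1/a$ by (7). Together with (8), this shows
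$$\Phi(0)\,\|g-P\|_{L^2(\nu)}\le\frac{1+\beta}{a(1-\beta)}\,\|\nabla g\|_{L^2(\nu)} .$$
Each of $1/\Phi(0)$, $\sqrt k/a$ and $(1+\beta)/(1-\beta)$ is at most $1/(1-\vartheta)$. Squaring proves the lemma. ∎

*Proof of Lemma 2.* Write $\nu=e^{-u}\gamma$. For affine $F$, integration by parts gives
$$\int(x+\nabla u)^\top F\,d\nu=\int\operatorname{div}F\,d\nu.$$
Take $F(x)=e\,e^\top(x-\int y\,d\nu(y))$ with $|e|=1$. The variance $\sigma^2$ of $e^\top x$ then satisfies $\sigma^2\le1+c\sigma$, so $\sigma\le1+c$. The choice $F(x)=x$ gives the second moment bound in the same way.

Jensen's inequality and Gaussian concentration give $0\le\int u\,d\gamma\le c^2/2$. Consequently $\int e^{-2u}d\gamma\le e^{2c^2}$ and $\int e^{u}d\gamma\le e^{c^2}$. Hypercontractivity and Hölder's inequality give $\|P\|_8\le C^k\|P\|_1$ for $P\in\Pi_k$. Two applications of the Cauchy–Schwarz inequality now yield
$$\|P\|_{L^4(\nu)}\le e^{c^2/4}\|P\|_8\le C^ke^{c^2/4}\|P\|_1\le C^ke^{3c^2/4}\|P\|_{L^2(\nu)} .$$
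Since $c^2\le k$, the last claim follows. ∎

*Proof of Lemma 3.* Step (i). Fix $0\le r<t$ and put $h=t-r$. The matrices $\Sigma_r$ and $\Sigma_t$ commute. Let $\Gamma=h\Sigma_r\Sigma_t^{-1}$ and $G\sim N(0,\Gamma)$. By Bayes' formula, the law of $X_r$ given $X_t=y$ is $N(\Sigma_r\Sigma_t^{-1}y,\Gamma)$ reweighted by $f_r/f_t(y)$, and
$$f_t(y)=\mathbb Ef_r(\Sigma_r\Sigma_t^{-1}y+G).$$
The function $f_0\propto e^{-U}$ and its gradient grow at most exponentially. By this formula the same holds for every $f_r$, so we may differentiate under the expectation. We obtain the reverse martingale identity
$$\Sigma_tv_t(y)=\mathbb E[\Sigma_rv_r(X_r)\mid X_t=y]. \tag{11}$$

Take $r=0$, where $v_0=-\nabla U$. Since $\|\Sigma_t^{-1/2}\Sigma_0^{1/2}\|\le1$, we get $|\Sigma_t^{1/2}v_t|\le c$. This says that the law of $\Sigma_t^{-1/2}X_t$ is a $c$-tilt.

Step (ii). Now let $r=t_{i-1}$ and $t=t_i$. From $\Sigma_t\ge\kappa^{-1}(1+t)I_d$ and $h/(1+t)\le b$, we get
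$$|\Gamma^{1/2}v_r|\le c\sqrt{h\|\Sigma_t^{-1}\|}\le c\sqrt{\kappa b}.$$
Thus the conditional law above is an affine image, with linear part $\Gamma^{1/2}$, of a $c\sqrt{\kappa b}$-tilt. By Lemma 2 and $\Gamma\le hI_d$,
$$\|\mathrm{Cov}(X_r\mid X_t=y)\|\le(1+c\sqrt{\kappa b})^2h .$$

The conditional density is also proportional to $p_r(x)e^{-|y-x|^2/(2h)}$. For bounded $g$ it follows that
$$\nabla_y\mathbb E[g(X_r)\mid X_t=y]=h^{-1}\mathrm{Cov}(g(X_r),X_r\mid X_t=y).$$
By the Cauchy–Schwarz inequality,
$$h\,\big|\nabla_y\mathbb E[g(X_r)\mid X_t=y]\big|^2\le(1+c\sqrt{\kappa b})^2\,\mathrm{Var}(g(X_r)\mid X_t=y).$$

Apply this to the coordinates of the bounded map $\Sigma_t^{-1/2}\Sigma_rv_r$. By (11), its conditional expectation is $\Sigma_t^{1/2}v_t$. In particular $v_t$ is Lipschitz. Put $\mathcal I(t)=\mathbb E|\Sigma_t^{1/2}v_t(X_t)|^2$. Summing over the coordinates and averaging over $y$ gives
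$$\frac{h\,\mathbb E|\Sigma_t^{1/2}\nabla v_t(X_t)|^2}{(1+c\sqrt{\kappa b})^2}\le\mathbb E|\Sigma_t^{-1/2}\Sigma_rv_r(X_r)|^2-\mathcal I(t)\le\mathcal I(r)-\mathcal I(t).$$
The sum over $i$ telescopes, and $\mathcal I(0)=\mathcal I$. ∎

*Proof of Lemma 4.* Step (i). Let $J(t)=\mathbb E|s_t(X_t)|^2$, and let $\mathsf h$ denote differential entropy. The function $J$ is nonincreasing, and de Bruijn's identity [1] states that
$$\mathsf h(X_t)-\mathsf h(X_r)=\frac12\int_r^tJ(t')\,dt'.$$
Lemmas 2 and 3 give
$$J(t)\le\|\Sigma_t^{-1}\|(\sqrt d+2c)^2\le\frac\Lambda{1+t},\qquad\mathbb E|\mathbf x_0|^2\le\Lambda. \tag{12}$$

By data processing, it suffices to bound the divergence of the law of $(X_{t_n},\dots,X_{t_0})$ from that of $(y_n,\dots,y_0)$. Both are Markov chains, so we use the chain rule. By convexity and $\bar\alpha_n\le1/2$, the initial term is at most
$$\tfrac12\Big(\bar\alpha_n\mathbb E|\mathbf x_0|^2+d\big(-\bar\alpha_n-\log(1-\bar\alpha_n)\big)\Big)\le\Lambda\bar\alpha_n .$$

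Step (ii). Consider the $i$th transition. Tweedie's formula reads $\mathbb E[X_{t_{i-1}}-X_{t_i}\mid X_{t_i}]=h_is_{t_i}(X_{t_i})$. Expanding the square, the expected negative logarithm of the transition density of (5) equals
$$\mathsf h(W_{h_i})+\frac{h_i}2\Big(\|\hat s_i-s_{t_i}\|^2_{L^2(p_{t_i})}-J(t_i)\Big).$$
The entropy of $X_{t_{i-1}}$ given $X_{t_i}$ is $\mathsf h(X_{t_{i-1}})+\mathsf h(W_{h_i})-\mathsf h(X_{t_i})$. Subtracting, the $i$th term of the chain rule is
$$\frac{h_i}2\|\hat s_i-s_{t_i}\|^2_{L^2(p_{t_i})}+\frac12\int_{t_{i-1}}^{t_i}\big(J(t)-J(t_i)\big)dt .$$
By monotonicity, summation by parts and (12), the sum of these integrals is at most
$$b\sum_{i=1}^n(1+t_{i-1})\big(J(t_{i-1})-J(t_i)\big)\le b\Big(J(0)+\sum_{i=1}^nh_iJ(t_i)\Big)\le b\Lambda\Big(1+\sum_{i=1}^n(1-\alpha_i)\Big).$$
Finally, $\sum_i(1-\alpha_i)\le\log(1/\bar\alpha_n)$. ∎

*Proof of Lemma 5.* Let $Z\sim\gamma$ be independent of $\mathbf x_0$, and put $\mathbf x=\sqrt{\bar\alpha_i}\,\mathbf x_0+\sqrt{1-\bar\alpha_i}\,Z$. Let $\bar z\in\Pi_k^d$ minimize $\mathbb E|Z-\bar z(\mathbf x)|^2$. By Tweedie's formula, $e_i$ is the squared $L^2$ distance between $z_i$ and $\bar z$ under the law of $\mathbf x$.

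Let $\phi:\mathbb R^d\to\mathbb R^{D_k}$ list an orthonormal basis of $\Pi_k$ for this law, which is a linear image of a $c$-tilt. Since $\vartheta<1$ implies $c^2\le k$, Lemma 2 bounds the $L^4$ norm on $\Pi_k$ by $K=C^k$ times the $L^2$ norm.

Put $M=16K^4D_k$. For a unit vector $e$,
$$\mathbb E\big[(e^\top\phi(\mathbf x))^21_{\{|\phi(\mathbf x)|^2>M\}}\big]\le K^2\sqrt{D_k/M}=\tfrac14 .$$
The matrix Chernoff inequality [24, Theorem 1.1] states the following. For a sum of independent positive semidefinite $D\times D$ matrices of norm at most $M$, whose expected sum is at least $\lambda I_D$, the least eigenvalue is below $2\lambda/3$ with probability at most $De^{-\lambda/(18M)}$.

Apply it to the matrices $\phi\phi^\top1_{\{|\phi|^2\le M\}}$ at the training inputs $\mathbf x^l$, with $\lambda=3N/4$. The empirical Gram matrix $\hat G=N^{-1}\sum_l\phi(\mathbf x^l)\phi(\mathbf x^l)^\top$ is then at least $\frac12I_{D_k}$, except with probability
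$$\min\big(1,D_ke^{-N/(24M)}\big)\le\frac{24M(1+\log D_k)}N\le\frac{C^kd\,D_k}N .$$
Here we used $D_k\le2^{d+k}$.

Let $\eta=Z-\bar z(\mathbf x)$, so that $\mathbb E[\phi(\mathbf x)\eta^\top]=0$. When $\hat G\ge\frac12I_{D_k}$, the normal equations give
$$e_i\le4\Big|\frac1N\sum_l\phi(\mathbf x^l)(\eta^l)^\top\Big|^2 .$$
Each coordinate of $\bar z(\mathbf x)$ has $L^2$ norm at most one, so each coordinate of $\eta$ has $L^4$ norm at most $2+K$. The expectation of the right side is therefore
$$\frac4N\,\mathbb E\big[|\phi(\mathbf x)|^2|\eta|^2\big]\le\frac{4K^2(2+K)^2d\,D_k}N.$$
Adding the two contributions proves the lemma. ∎

*Proof of Lemma 6.* Here $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $d$, $k$ and $s$, for fixed $\varepsilon$. Put $D=\binom dk$. For a sign vector $a\in\{\pm1\}^D$, indexed by the $k$-element subsets $A$ of $\{1,\dots,d\}$, let
$$P_a(x)=D^{-1/2}\sum_Aa_A\prod_{j\in A}x_j .$$
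Then
$$\int P_a\,d\gamma=0,\qquad\int P_aP_{a'}\,d\gamma=\frac{a^\top a'}D,\qquad\int|\nabla P_a|^2d\gamma=k.$$

Step (i). Let $\mathbb B$ be the centered ball of radius $\sqrt d(1+2/k)$. We show that at least half of all $a$ satisfy
$$\|P_a\|_4\le C,\qquad\sup_{\mathbb B}\|\nabla^2P_a\|\le Cd^{-1/8}. \tag{13}$$
Let $a$ be uniform, and let $A,A'$ be independent uniform $k$-element sets. Expanding the fourth moment gives
$$\mathbb E\|P_a\|_4^4\le3\,\mathbb E\,3^{|A\cap A'|}\le3\sum_j\binom kj\Big(\frac{2k}d\Big)^j\le3e^2 .$$
So the first bound in (13) holds with probability at least $3/4$.

Let $T_a$ be the symmetric $k$-linear form with $T_a(x,\dots,x)=P_a(x)$. For unit vectors $u_1,\dots,u_k$, the coefficient of $D^{-1/2}a_A$ in $T_a(u_1,\dots,u_k)$ is the average of $\prod_l(u_l)_{j_l}$ over the $k!$ orderings $(j_1,\dots,j_k)$ of $A$. By Jensen's inequality, the squares of these coefficients sum to at most $1/k!$.

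A $1/(2k)$-net of the unit sphere can be chosen with at most $(5k)^d$ points. The norm of $T_a$ is at most twice its maximum modulus over $k$-tuples from the net. Hoeffding's inequality and a union bound give, with probability at least $3/4$,
$$\|T_a\|\le\frac{Ck\sqrt d}{\sqrt{k!D}}\le Ck\,d^{(1-k)/2}.$$
On $\mathbb B$ we then have $\|\nabla^2P_a(x)\|\le k^2\|T_a\||x|^{k-2}\le Ck^3/\sqrt d$. This proves (13).

For fixed $a$, the proportion of $a'$ with $a^\top a'>\varepsilon D$ is at most $e^{-\varepsilon^2D/2}$. A greedy selection therefore gives a set $\mathcal A$ of the required size, whose elements satisfy (13) and $a^\top a'\le\varepsilon D$ for $a\ne a'$.

Step (ii). We make $P_a$ Lipschitz at almost no cost. For $a\in\mathcal A$ define
$$\chi_a(x)=\min\Big\{1,\ \Big(2-k\Big(\frac{|x|}{\sqrt d}-1\Big)\Big)_+,\ \Big(2-\frac{|\nabla P_a(x)|-\sqrt k}\varepsilon\Big)_+\Big\}.$$
This function vanishes outside $\mathbb B$, and by (13) its Lipschitz constant is $o(1)$.

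We claim that $\gamma(\chi_a=1)=1-o(1)$. Gaussian concentration gives
$$\gamma\big(|x|>\sqrt d(1+1/k)\big)\le e^{-d/(2k^2)}.$$
Since $\mathbb B$ is convex, $\gamma$ conditioned on $\mathbb B$ satisfies the Poincaré inequality with constant one. Under this law, $|\nabla P_a|$ has variance $o(1)$ by (13), and mean at most $\sqrt{k/\gamma(\mathbb B)}=\sqrt k+o(1)$. Chebyshev's inequality proves the claim.

Let $V_a$ be the product of $\chi_a$ and $P_a$ clipped to $[-1/\varepsilon,1/\varepsilon]$. For small $\delta$,
$$|\nabla V_a|\le\sqrt k+2\varepsilon+o(1)\le(1+3\varepsilon)\sqrt k\quad\text{a.e.}$$
The fourth moment bound in (13) also gives
$$\|V_a-P_a\|_2\le\|P_a1_{\{|P_a|>1/\varepsilon\}}\|_2+\|P_a1_{\{\chi_a<1\}}\|_2\le C\varepsilon .$$

Step (iii). Put $\rho_a=e^{sV_a}/\int e^{sV_a}d\gamma$. Then $\mu_a=\rho_a\gamma$ is a tilt with the required constant. Since $|sV_a|\le s/\varepsilon=o(1)$, we have, uniformly in $x$,
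$$\rho_a-1=s\Big(V_a-\int V_a\,d\gamma\Big)+O(s^2/\varepsilon^2).$$
For small $\delta$ it follows that
$$\|\rho_a-1-sP_a\|_2\le C\varepsilon s,\qquad D_{KL}(\mu_a\|\gamma)=\big(\tfrac12+o(1)\big)\|\rho_a-1\|_2^2. \tag{14}$$
These imply the first three estimates of the lemma.

For the last one, let $a\ne a'$ and $F=P_a-P_{a'}$. Then $\|F\|_2\ge1$ and $\|F\|_4\le C$. Hölder's inequality gives $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge1/C$. By (14), $\|\rho_a-\rho_{a'}\|_1\ge s/C$ for sufficiently small $\varepsilon$. ∎

## References

[1] A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 14:336–342, 1986.

[2] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In *International Conference on Learning Representations*, 2024.

[3] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. 2025, arXiv:2509.10355.

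[4] V. I. Bogachev. *Gaussian measures*. American Mathematical Society, Providence, 1998.

[5] G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. 2024, arXiv:2404.15205.

[6] J. Cheeger, M. Gromov, and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.*, 17:15–53, 1982.

[7] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In *International Conference on Learning Representations*, 2023.

[8] S. Chen, V. Kontonis, and K. Shah. Learning general Gaussian mixtures with efficient score matching. 2024, arXiv:2404.18893.

[9] F. Cole and Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. In *International Conference on Learning Representations*, 2024.

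[10] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

[11] G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 7:86–109, 2025.

[12] Z. Dou, S. Kotekal, Z. Xu, and H. H. Zhou. From optimal score matching to optimal sampling. 2024, arXiv:2409.07032.

[13] K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. 2024, arXiv:2404.18869.

[14] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *Advances in Neural Information Processing Systems*, 33:6840–6851, 2020.

[15] Y. Jiao, Y. Zhou, and G. Li. Optimal convergence analysis of DDPM for general distributions. 2025, arXiv:2510.27562.

[16] Y. Koike. Connections between the Föllmer process and the denoising diffusion probabilistic model. 2026, arXiv:2605.18040.

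[17] V. Kontonis, C. Tzamos, and M. Zampetakis. Efficient truncated statistics with unknown truncation. In *IEEE Symposium on Foundations of Computer Science*, 2019.

[18] G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. 2024, arXiv:2409.18959.

[19] B. Miyatake. Approximation families and the statistical efficiency of denoising score matching. 2026, arXiv:2610.36205.

[20] Y. Nakano. Convergence of the denoising diffusion probabilistic models under general noise schedules. Preprint, August 2025.

[21] K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. In *International Conference on Machine Learning*, 2023.

[22] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133, 1980.

[23] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. In *International Conference on Machine Learning*, 2015.

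[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[25] Learning a distribution can be exponentially easier than learning its score. 2026, arXiv:2612.27425.
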